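# Voltage Collapse Stabilization Without Communication or a Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage collapse occurs when constant power loads that cannot draw their demand keep raising their conductances until the voltage vanishes. Avraam et al. showed that flexible loads can prevent it in a star DC network. If they know the source voltage, the line conductance and the total demand, they can make an efficient curtailment locally asymptotically stable.

We show that this knowledge is unnecessary, on any resistive DC network with constant demands and first-order inflexible loads. Each flexible load runs the same sampled law, takes exact readings of its own voltage only, and exchanges no messages. The clocks need not be synchronized. Suppose that some controller, however well informed, can steer the initial state to an operating point that serves a flexible load. Then our law, started from small conductances and tuned cautiously enough, avoids collapse and converges to the exact efficient allocation. This holds below, at and above the network capacity.

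How cautious the tuning must be depends on the instance, and this is unavoidable: with even one inflexible load, no deterministic sampled law works for all instances. Without inflexible loads, one tuning on a common clock works for every network.

## I. INTRODUCTION

A constant power load answers a falling voltage by raising its conductance. Once demand exceeds what the lines can carry, this reaction drives the voltage to zero [3]. The usual defense is to certify a margin from that limit [4].

Avraam, Rines, Sarker, Paganini and Mallada [1] proposed to operate at the limit instead, with flexible loads absorbing the excess demand. Their main result [1, Theorem 6] concerns a star DC network. It gives local asymptotic stability of the high-voltage solution below capacity, and of an efficient curtailment above it. Their controller is built from the source voltage, the line conductance and the total demand. The sequel [2] also proves local stability in a star, using a shared state driven by the total power mismatch. For general DC networks, the feasible demands and the high-voltage solution are well understood [5], [6], but those works do not design curtailment controllers.

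Whether stabilization can be decentralized is asked in [1]. Local undervoltage shedding [7] does not guarantee an efficient allocation, and a broad class of local feedback laws is known to fail at voltage regulation [8]. Converters can estimate a DC grid by perturbing it [9]. In our setting, however, the grid contains unobserved dynamic loads, and one careless experiment can make their collapse irreversible. This raises three questions:

- Can the efficient allocation be reached with no model and no messages?
- Can it be reached without triggering the collapse of loads that nobody observes?
- What must the flexible loads still know?

Theorem 2 answers the first two positively for constant demands and exact readings. For all sufficiently cautious tunings, a local law converges to the efficient allocation from every initial state from which any controller could reach it. The theorem includes meshed networks and demand exactly at capacity, two cases left open in [1]. Its conclusion is convergence under a sampled, time-varying law that begins by shedding almost all flexible demand. Section IV-C shows that some bound on the instance is necessary. It also shows that a smooth time-invariant law with an exponentially stable equilibrium cannot do the job.

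The law obtains a gradient by comparing a nudged steady state with a free one. That idea is the adjoint network method of Director and Rohrer [10], in the two-phase form known as equilibrium propagation [11], which Kendall et al. [12] applied to nonlinear resistive circuits. Our contribution is the global analysis in the presence of collapse. We show that the measured gradient forms a barrier against the collapse of the inflexible loads, and that the iteration cannot stall at an inefficient point.

Section II gives the model, and Section III studies the inflexible loads and the prices they induce. Section IV presents and analyzes the controller. Section V works through examples, and Section VI concludes.

## II. PRELIMINARIES

Vector inequalities are entrywise, and $y<y'$ means strict inequality in every entry. We write $s_+=\max\{s,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_a$ for a coordinate vector. The positive constants $c$ and $C$ may change from line to line.

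### A. DC Power Network Model

Consider a resistive network with fixed voltage sources and $m$ other buses. Its conductance matrix $Y\in\mathbb R^{m\times m}$, with the sources grounded, is symmetric and positive definite and has nonpositive off-diagonal entries. We take $Y$ irreducible, since parts joined only through sources do not interact. The sources enter through a current vector $b\ge0$, $b\neq0$.

The set of loads $N$ is divided into flexible loads $F\ne\emptyset$ and inflexible loads $I$. Load $i$ has conductance $g_i\geq 0$ and constant demand $P_{0,i}>0$. It sits at bus $\beta(i)$, which it may share with other loads. For $y\in\mathbb R^N$ put $G(y)=\sum_i y_i\mathbf e_{\beta(i)}\mathbf e_{\beta(i)}^T$. The bus voltages, load voltages and powers are

$$V(g)=(Y+G(g))^{-1}b,\qquad v_i=V_{\beta(i)},\qquad P_i(g)=g_iv_i^2. \tag{1}$$

The star of [1] is the case $m=1$, $Y=g_l$, $b=Eg_l$.

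**Dynamic Load Model:** Inflexible loads obey

$$\tau_i\dot g_i=P_{0,i}-P_i(g),\qquad i\in I, \tag{2}$$

with arbitrary $\tau_i>0$. The model of [1] has $\tau_i=1$ and places no bound on $\dot g_F$. We therefore treat $g_F(t)\ge0$ as a piecewise continuous input. *Voltage collapse* means that some $v_i(t)$ tends to zero.

**Network Capacity:** The demand is *feasible* if $P(g)=P_0$ for some $g\ge0$. Otherwise the network is *overloaded*. We use the set

$$M=\{g\ge0:\ Y-G(g)\succ0\},$$

which for the star is the region $\sum_i g_i<g_l$ of [1]. Its closure $\operatorname{cl}(M)=\{g\geq0:Y-G(g)\succeq0\}$ is compact.

### B. Matrices and Monotone Systems

**Lemma 1** (Perron–Frobenius [13]). *Let $B$ be symmetric and irreducible, with nonpositive off-diagonal entries. Its least eigenvalue is simple and has a positive eigenvector. Moreover:*

- *If $B\succ0$, all entries of $B^{-1}$ are positive.*
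- *If $u\ge0$, $Bu\ge0$ and $Bu\ne0$, then $B\succ0$.*
- *If $u>0$ and $Bu=0$, then $B\succeq0$.*

Thus $V(g)$ is positive and strictly decreasing in each $g_j$. The right side of (2) for load $i$ is then increasing in every other conductance, so the system is cooperative. We use three standard facts [13], [14]:

- Ordered initial states and ordered inputs give ordered solutions.
- Under a constant input, a solution whose initial velocity is nonnegative, or nonpositive, is monotone.
- A matrix $\mathcal J$ with nonnegative off-diagonal entries is Hurwitz if $\mathcal Ju<0$ for some $u>0$.

## III. PRICE INTERPRETATION OF VOLTAGE COLLAPSE

### A. Response of the Inflexible Loads

Write $x$ for a constant value of $g_F$. Call $h\geq 0$ a *response* to $x$ if $P_I(x,h)=P_{0,I}$. Call it *regular* if also

$$A:=Y+G(x,-h)\succ0.$$

Let $\Omega$ be the set of $x\ge0$ that have a regular response. The next two lemmas are versions of known facts about high-voltage solutions [5], [6], proved here in the form we need.

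**Lemma 2** (Comparison of Responses). *Let $x\ge0$ and $g'\geq0$ satisfy $g'_F\ge x$ and $P_I(g')\ge P_{0,I}$.*

*(a) If these are not both equalities, then $x$ has a response $h\le g_I'$, and every such response is regular.*

*(b) Every regular response to $x$ satisfies $h\le g_I'$.*

*Both statements also hold when $F$ is empty.*

*Proof.* Through $h_i=P_{0,i}/U_{\beta(i)}^2$, responses correspond to positive zeros of

$$\Psi(U)=(Y+G(x,0))U+\sum_{i\in I}\frac{P_{0,i}}{U_{\beta(i)}}\mathbf e_{\beta(i)}-b.$$

The components of $\Psi$ are convex, and its Jacobian at a zero $V$ is $A$. For $V'=V(g')$ the hypotheses give $\Psi(V')\le0$, with $\Psi(V')\ne0$ in case (a). By convexity,

$$A(V-V')\ge-\Psi(V')\ge0. \tag{3}$$

If $A\succ0$, this gives $V\ge V'$. Hence $h_i=P_{0,i}/v_i^2\le P_i(g')/(v_i')^2=g_i'$, which proves (b).

The map $U\mapsto U-(Y+G(x,0))^{-1}\Psi(U)$ is order preserving and bounded above, and it does not decrease $V'$. Its iterates from $V'$ increase to a zero $V\ge V'$, which gives a response $h\le g_I'$. Conversely, any response $h\le g'_I$ has $V\ge V'$. Then (3) and Lemma 1 give $A\succ0$. ∎

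So each $x\in\Omega$ has exactly one regular response $h(x)$, and $0\le y\le x\in\Omega$ implies $y\in\Omega$. By the implicit function theorem, $\Omega$ is relatively open in the orthant, and $h$ is smooth in $x$ and in the network data.

We write $v(x)$, $A(x)$ and $p(x)=P_F(x,h(x))$ for the corresponding quantities. Put $Z_{ij}=(A^{-1})_{\beta(i)\beta(j)}$. Then $Z_{ij}=Z_{ji}>0$, and differentiating $\Psi=0$ gives

$$\frac{\partial v_i}{\partial x_j}=-Z_{ij}v_j<0,\qquad \frac{\partial h_i}{\partial x_j}=\frac{2h_iZ_{ij}v_j}{v_i}>0. \tag{4}$$

We assume throughout that $0\in\Omega$. By Lemma 2(a), this is necessary for any flexible load to be served together with the inflexible ones. For the star it says $\sum_{i\in I}P_{0,i}<P_{\max}=E^2g_l/4$.

**Lemma 3** (High-Voltage Solution).

*(a) Let $d\ge0$, and suppose $P(g')\ge d$ for some $g'$. Then there is a least $g$ with $P(g)\ge d$. It satisfies $P(g)=d$ and lies in $\operatorname{cl}(M)$.*

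*(b) If $g\in\operatorname{cl}(M)$, $P_I(g)=P_{0,I}$ and $g_F\neq0$, then $g_F\in\Omega$ and $g_I=h(g_F)$.*

*Proof.* (a) Disconnect the loads with $d_i=0$, and regard the others as inflexible with demand $sd$, where $0<s<1$. Lemma 2 gives a solution in $M$ that lies below every $g'$ with $P(g')\geq d$. Take a limit point as $s\to1$.

(b) We have $A=(Y-G(g))+2G(g_F,0)$. Apply Lemma 1 to $A$, with $u$ the positive eigenvector of $Y-G(g)$. ∎

For feasible demand, $g^*=(x^*,h(x^*))$ denotes this least solution with $d=P_0$.

**Lemma 4** (Tracking).

*(a) If $x^-\le g_F(t)\le x^+$ with $x^\pm\in\Omega$, the boxes $[h(x^-),h(x^+)]$ and $[0,h(x^+)]$ are forward invariant for (2).*

*(b) Let $P_I(x',q)\ge P_{0,I}$ and $g_F\equiv x\le x'$, with $x\ne x'$. Every solution starting in $[0,q]$ tends to $h(x)$.*

*(c) If such pairs $(x,x')$ range over a compact set, with $x'\in\Omega$ and $q=h(x')$, then $\|g_I(t)-h(x)\|\le Ce^{-ct}$ uniformly.*

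*Proof.* Part (a) is the comparison principle.

In (b), the solution from $0$ increases, the solution from $q$ decreases, and they enclose all others. Their limits are responses below $q$. Both equal $h(x)$ by Lemma 2.

For (c), let $\mathcal J$ be the Jacobian of (2) at $h(x)$. Differentiating the equilibrium condition in $x_j$ gives $\mathcal J\,\partial_jh=-\partial\dot g_I/\partial x_j<0$. Since $\partial_jh>0$, the matrix $\mathcal J$ is Hurwitz. So $h(x)$ attracts a neighborhood exponentially, locally uniformly in $x$. By continuous dependence, the time for the two enclosing solutions to enter that neighborhood is locally bounded in $(x,x')$. Compactness finishes the proof. ∎

### B. Recoverable States

**Definition 1.** The state $g_I(0)$ is *recoverable* if some input makes $g(t)$ converge to a point with $g_F\ne0$.

The input here may be chosen with full knowledge of the network and its state.

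**Lemma 5** (Recovery by Shedding). *From a recoverable state, the input $g_F\equiv0$ gives $g_I(t)\to h(0)$.*

*Proof.* Let $\bar g$ be the limit in Definition 1. Then $P_I(\bar g)=P_{0,I}$. Hence $P_I(\bar g_F/2,q)>P_{0,I}$ for $q=\bar g_I+\delta\mathbf 1$ with $\delta>0$ small. The solution with zero input lies below the controlled one, so it enters $[0,q]$. Apply Lemma 4(b). ∎

### C. Prices Can Be Measured Locally

As in [1], each flexible load has a weight $\theta_i>0$. For $x\in\Omega$ and $i\in F$ define

$$\lambda_i=\theta_i(P_{0,i}-p_i)_+,\qquad \pi_i=\frac2{v_i}\sum_{j\in F}Z_{ij}x_jv_j\lambda_j,\qquad J=\sum_{i\in F}\frac{\lambda_i^2}{2\theta_i}. \tag{5}$$

Here $J$ is the cost of unserved demand, and $\lambda_i$ is the marginal value of power to load $i$. The function $J$ has a locally Lipschitz gradient. The price $\pi_i$ depends on the whole network, yet load $i$ can read it from its own voltage.

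**Proposition 1** (Reciprocity). *Let $y_j(\varepsilon)=x_je^{-\varepsilon\lambda_j(x)}$. Uniformly on compact subsets of $\Omega$, as $\varepsilon\downarrow0$,*

$$\frac{\partial J}{\partial x_i}=-v_i^2(\lambda_i-\pi_i),\qquad \frac2\varepsilon\ln\frac{v_i(y(\varepsilon))}{v_i(x)}=\pi_i+O(\varepsilon). \tag{6}$$

*Proof.* By (4), $\partial J/\partial x_i=-\lambda_iv_i^2+2v_i\sum_jZ_{ji}x_jv_j\lambda_j$, and $Z$ is symmetric. Also by (4), the derivative of $\ln v_i(y(\varepsilon))$ at $\varepsilon=0$ is $v_i^{-1}\sum_jZ_{ij}v_jx_j\lambda_j$. ∎

### D. Prices Form a Barrier Against Collapse

Put $\omega_i=\theta_iP_{0,i}$ and $\sigma_i=\theta_i(p_i-P_{0,i})_+$. Our controller will change $\ln x_i$ in the direction

$$r_i(x)=1-\frac{p_i+\pi_i/\theta_i}{P_{0,i}}=\frac{\lambda_i-\sigma_i-\pi_i}{\omega_i}. \tag{7}$$

This is the usual load reaction, with the demand reduced by $\pi_i/\theta_i$.

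Let $F_a$ be the set of flexible loads at bus $a$, and put

$$X_a=\sum_{F_a}x_i,\qquad N_a=\sum_{F_a}\omega_ix_i,\qquad S_a=\sum_{F_a}x_i\lambda_i.$$

Let $\alpha(x)$ be the least eigenvalue of $A(x)$. It is smooth on $\Omega$, and it measures how close the inflexible loads are to losing their stable response.

**Lemma 6** (Barriers).

*(a) If $x\in\Omega$ and $X_a\ge3Y_{aa}$, then $\sum_{F_a}\omega_ix_ir_i\le-\frac15\sum_{F_a}\omega_ix_i|r_i|$.*

*(b) For each $R$ there is $\alpha_0>0$ such that, if $x\in\Omega$, $\|x\|\le R$ and $\alpha(x)\le\alpha_0$, then $\sum_{j}(\partial_j\alpha)\,x_jr_j\ge\sum_jx_j|r_j|$.*

*(c) For all $R$ and $\alpha_1>0$, the set $\{x\in\Omega:\|x\|\le R,\ \alpha(x)\ge\alpha_1\}$ is compact.*

*Proof.* (a) Since $A\succ0$,

$$(A^{-1})_{aa}\ge\frac1{A_{aa}}\ge\frac1{Y_{aa}+X_a}. \tag{8}$$

All loads in $F_a$ see the same price, and it is at least $2(A^{-1})_{aa}S_a$. Therefore $\sum_{F_a}x_i\pi_i\ge\frac32S_a$. It follows that

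$$\sum_{F_a}x_i(\lambda_i-\sigma_i-\pi_i)\le-\tfrac15\sum_{F_a}x_i(\lambda_i+\sigma_i+\pi_i).$$

(c) The diagonal of $A$ is positive, so $h(x)$ is bounded when $x$ is. A limit of responses with $A\succeq\alpha_1\mathrm{Id}$ is a regular response.

(b) If $I=\emptyset$, take $\alpha_0$ below the least eigenvalue of $Y$, so that the claim is vacuous. Suppose $I\neq\emptyset$ and $\|x\|\le R$. As $(x,h(x))$ is bounded, all $v_i$ and all $h_i=P_{0,i}/v_i^2$ lie between positive constants.

The matrices $A(x)$ lie in a compact set of matrices with the off-diagonal entries of $Y$. By Lemma 1, the entries of the positive unit eigenvector $u$ are bounded below, and so is the gap to the next eigenvalue. Thus $A^{-1}=uu^T/\alpha+O(1)$, and $c/\alpha\le Z_{ij}\le C/\alpha$ for small $\alpha$. By (4),

$$-\partial_j\alpha=\sum_{i\in I}u_{\beta(i)}^2\,\partial_jh_i-u_{\beta(j)}^2\in[c/\alpha,\ C/\alpha]$$

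for small $\alpha$.

Let $S=\sum_jx_j\lambda_j$. Every price is at least $cS/\alpha$. Since $0\in\Omega$, the point $x$ is bounded away from $0$ when $\alpha$ is small. Hence $\sum_jx_j\pi_j\ge cS/\alpha$. For small $\alpha$ we obtain

$$\sum_j(\partial_j\alpha)x_jr_j\ge\frac1\alpha\Big(c\sum_jx_j(\pi_j+\sigma_j)-CS\Big)\ge\frac c{2\alpha}\sum_jx_j(\pi_j+\sigma_j+\lambda_j).$$

The last expression is at least $\sum_jx_j|r_j|$ once $\alpha$ is small enough. ∎

## IV. VOLTAGE COLLAPSE STABILIZER CONTROL

**Problem 1** (Local Voltage Collapse Stabilization). Each $i\in F$ must choose $g_i$ from $P_{0,i}$, $\theta_i$, its own clock and past values of $v_i$. From a recoverable state we require:

- *Load Satisfaction:* If the demand is feasible, $g(t)$ tends to the high-voltage solution.
- *Efficient Allocation:* If the network is overloaded, $g(t)$ tends to the solution of

$$\underset{g\ge0}{\text{minimize}}\quad\mathcal C(g)=\sum_{i\in F}\frac{\theta_i}2\big(P_i(g)-P_{0,i}\big)^2\qquad\text{subject to}\quad P_I(g)=P_{0,I}. \tag{9}$$

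For the star, (9) gives the allocation of [1] whenever that allocation assigns no load a negative consumption.

The controller runs in rounds $k=0,1,\dots$, each with two phases. Load $i$ carries one number $x_i^k>0$ from round to round.

1. *Rest.* Set $g_i=x_i^k$ and read the voltage $\hat v_i$. Put $\hat\lambda_i=\theta_i(P_{0,i}-x_i^k\hat v_i^2)_+$.
2. *Probe.* Set $g_i=y_i^k:=x_i^ke^{-\varepsilon_k\hat\lambda_i}$ and read the voltage $\tilde v_i$. Put $\hat\pi_i=\frac2{\varepsilon_k}\big(\ln(\tilde v_i/\hat v_i)\big)_+$.

The load then updates

$$x_i^{k+1}=x_i^k\exp\left[\gamma_k\left(1-\frac{x_i^k\hat v_i^2+\hat\pi_i/\theta_i}{P_{0,i}}\right)\right]. \tag{10}$$

The loads need not switch simultaneously. A phase is *in force* while all flexible loads are in it, and the first phase is in force from time $0$.

**Definition 2.** Let $0<\kappa\le1/2$. A schedule is *$\kappa$-cautious* if every reading of round $k$ is taken while its phase is in force and has been so for at least a time $T_k$, and

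$$0<\gamma_k,\varepsilon_k\le\kappa,\quad \varepsilon_k\to0,\quad \sum_k\gamma_k=\infty,\quad \sum_k\gamma_k\varepsilon_k\le\kappa,\quad T_k\ge\frac1\kappa\ln\frac1{\varepsilon_k}. \tag{11}$$

One such choice is

$$\gamma_k=\kappa,\qquad\varepsilon_k=\kappa2^{-k},\qquad T_k=\kappa^{-1}\ln(1/\varepsilon_k). \tag{12}$$

With a common clock, let each phase last $2T_k$ and take the reading at its midpoint. Round $k$ then ends at time $O(k^2)$.

**Remark 1** (Unsynchronized Clocks). Suppose the clock of load $i$ shows $c_it+d_i$, with unknown $c_i>0$ and $d_i$. Number the phases $j=0,1,\dots$. Let each load enter phase $j\ge1$ when its clock shows $\kappa^{-2j-1}$, and take the reading of phase $j\geq0$ when it shows $\kappa^{-2j-2}$. For small $\kappa$, each reading occurs while its phase is in force and has been so for at least $c\kappa^{-2j-2}$. This exceeds $T_k$ in (12) for $j=2k$ and $j=2k+1$. So the schedule is $\kappa$-cautious for all sufficiently small $\kappa$.

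### A. Characterization of Equilibria

Call $x\in\Omega$ *stationary* if $x_i(\lambda_i-\pi_i)=0$ for all $i\in F$. The next identity rests on the supporting half-spaces of the set of feasible powers, described in [6].

**Lemma 7** (Optimality Identity). *Let $x$ be stationary with $\pi\ne0$, and let $g=(x,h(x))$. Then $\lambda>0$, and $Y-G(g)$ is positive semidefinite and singular. There is $Q\succ0$ such that every $g'\ge0$ with $P_I(g')=P_{0,I}$ satisfies*

$$\mathcal C(g')-\mathcal C(g)=\tfrac12(V'-V)^TQ(V'-V)+\sum_{i\in F}\frac{\theta_i}2(P_i'-p_i)^2+\sum_{i\in F}(\pi_i-\lambda_i)P_i', \tag{13}$$

*where $V'=V(g')$ and $P'=P(g')$.*

*Proof.* Put $W=2A^{-1}\sum_{j\in F}x_jv_j\lambda_j\mathbf e_{\beta(j)}$. Since $\pi\neq0$, we have $W>0$. With $\mu_a=W_a/V_a$ we have $\pi_i=\mu_{\beta(i)}>0$. For each $i$, either $\lambda_i=\pi_i$, or $x_i=0$ and $\lambda_i=\omega_i$. So $\lambda>0$.

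Stationarity gives $x_jv_j\lambda_j=x_jW_{\beta(j)}$. Hence $AW=2G(x,0)W$, that is, $(Y-G(g))W=0$. Lemma 1 gives the claim about $Y-G(g)$.

Let $[\mu]=\operatorname{diag}(\mu)$ and $Q=[\mu]Y+Y[\mu]$. Then

$$QV=[\mu](b-G(g)V)+G(g)W=[\mu]b,$$

so $Q\succ0$ by Lemma 1. For every $g'$,

$$\sum_{i\in N}\mu_{\beta(i)}P_i'=V'^T[\mu](b-YV')=V'^TQV-\tfrac12V'^TQV'.$$

Subtract this from the same formula at $g$. The inflexible terms cancel, leaving

$$\sum_{i\in F}\pi_i(p_i-P_i')=\tfrac12(V'-V)^TQ(V'-V).$$

Since $\lambda>0$, expanding the squares gives

$$\mathcal C(g')-\mathcal C(g)=\sum_F\lambda_i(p_i-P'_i)+\sum_F\frac{\theta_i}{2}(P_i'-p_i)^2.$$

Combining the last two equations with $(\lambda_i-\pi_i)p_i=0$ proves (13). ∎

**Theorem 1** (Efficient Allocation). *There are finitely many stationary points with $\pi\ne0$.*

*(1) If the network is overloaded, exactly one of them, $x^*$, satisfies $\lambda\le\pi$. It is nonzero, and $g^*=(x^*,h(x^*))$ is the unique solution of (9).*

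*(2) If the demand is feasible, none of them satisfies $\lambda\le\pi$.*

*Proof.* Take two such points with the same support. The last sum in (13) vanishes in both directions. Adding the two identities gives equal voltages and equal powers, so the points coincide. This proves finiteness.

If $\lambda\le\pi$, then (13) shows that $g$ is the unique solution of (9) and that $\mathcal C(g)>0$. This proves (2), and the uniqueness in (1).

For existence, view $J$ as a function of the flexible powers. Minimize it over the compact set $\{g\in\operatorname{cl}(M):P_I(g)=P_{0,I}\}$. By Lemma 3(a), this set realizes the powers of every $x\in\Omega$. Since $J(x)<J(0)$ for small $x>0$, a minimizer has $x^*=g_F\ne0$. By Lemma 3(b), $x^*$ lies in $\Omega$ and minimizes $J$ there.

By (6), $x^*$ is then stationary with $\lambda\le\pi$. Under overload, Lemma 3(a) rules out $\lambda=0$, so $\pi\ne0$. ∎

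The point $g^*$ is now defined in both regimes, and $x^*\ne0$. In particular, no input reaches $g^*$ from a state that is not recoverable.

### B. Stability Analysis

For compact $K\subset\Omega$, choose $\varrho>0$ with $x+2\varrho\mathbf 1\in\Omega$ for all $x\in K$. The union of the boxes $[0,x+2\varrho\mathbf 1]$, $x\in K$, is a compact subset of $\Omega$. All Taylor estimates below are taken on this set. Put

$$D(x)=\sum_{i\in F}x_i(\lambda_i-\pi_i)^2.$$

**Lemma 8** (Convergence on Compact Sets). *For each compact $K\subset\Omega$ there is $\gamma_K>0$ with the following property. Let $x^k\in K$ be positive vectors with*

$$x_i^{k+1}=x_i^k\exp\big[\gamma_k(r_i(x^k)+\eta_i^k)\big]. \tag{14}$$

*Suppose that $\eta^k\to0$, $\sum\gamma_k\|\eta^k\|<\infty$, $\sum\gamma_k=\infty$, and $0<\gamma_k\le\gamma_K$ for large $k$. If the demand is feasible, suppose also that $x^k\le x^*$. Then $x^k\to x^*$.*

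*Proof.* *Descent.* Write $x=x^k$ and $\gamma=\gamma_k$. Split the error-free step into two parts:

$$\bar x_i=x_ie^{\gamma(\lambda_i-\pi_i)/\omega_i},\qquad \check x_i=\bar x_ie^{-\gamma\sigma_i/\omega_i}.$$

We have $\|\bar x-x\|^2\le C\gamma^2D(x)$. By (6),

$$J(\bar x)\le J(x)-c\gamma D(x)+C\gamma^2D(x).$$

Passing from $\bar x$ to $\check x$ lowers no voltage. If $\sigma_i=0$, it follows that $\lambda_i(\check x)\le\lambda_i(\bar x)$. If $s=\sigma_i/\omega_i>0$, then for small $\gamma$,

$$p_i(\check x)\ge P_{0,i}(1+s)e^{-\gamma s}-C\|\bar x-x\|\ge P_{0,i}-C\|\bar x-x\|, \tag{15}$$

because $s$ is bounded on $K$. Thus $J(\check x)\le J(\bar x)+C\gamma^2D(x)$. For small $\gamma_K$ and large $k$, we conclude that

$$J(x^{k+1})\le J(x^k)-c\gamma_kD(x^k)+C\gamma_k\|\eta^k\|. \tag{16}$$

Hence $\sum\gamma_kD(x^k)<\infty$.

Now $D$ changes by at most $C\gamma_k$ in round $k$. If $D(x^k)\ge2\delta$, then $D\geq\delta$ until the subsequent step sizes add up to at least $\delta/C$. These rounds contribute at least $\delta^2/C$ to the sum, so this happens only finitely often. Therefore $D(x^k)\to0$.

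*Limit set.* The stationary points in $K$ form finitely many disjoint compact pieces. These are the single points with $\pi\ne0$ and the sets

$$E_L=\{x\in K:\ p_i\ge P_{0,i}\text{ for }i\in L,\ \ x_i=0\text{ for }i\notin L\},\qquad L\subseteq F,$$

on which $\pi=0$.

Suppose that along a subsequence $x^k\to a$, $x^{k+1}\to a'$ and $\gamma_k\to\gamma$. Then $a$ is stationary, and $a_i'=a_ie^{-\gamma\sigma_i(a)/\omega_i}$. If $\pi(a)\ne0$, then $\sigma(a)=0$ by Lemma 7, so $a'=a$. If $a\in E_L$, then (15), with $\bar x=x=a$, shows that $a'\in E_L$. So the sequence eventually stops moving between neighborhoods of different pieces, and it approaches a single piece.

No index $i$ can have $x_i=0$ and $\lambda_i>\pi_i$ throughout this piece. Otherwise $r_i(x^k)+\eta_i^k>0$ for large $k$, and the positive sequence $x_i^k$ would eventually increase while tending to zero. This excludes every $E_L$ with $L\ne F$, and every single point that violates $\lambda\le\pi$.

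Under overload $E_F$ is empty by Lemma 3(a), so Theorem 1 leaves only $x^*$. For feasible demand, Theorem 1 leaves only $E_F$. Its points satisfy $x\ge x^*$ by Lemma 3(a), while $x^k\le x^*$. ∎

We can now prove the main result.

**Theorem 2** (Stability of the Local VCS Controller). *Consider any network of Section II and any recoverable state $g_I(0)$. There is $\kappa_0>0$ with the following property. For every $\kappa\le\kappa_0$, every $\kappa$-cautious schedule and every $x^0$ with $0<x^0\le\kappa\mathbf 1$, controller (10) keeps all voltages bounded away from zero, and $g(t)\to g^*$. Thus:*

*(1) Under overload, $g(t)$ tends to the unique solution of (9).*

*(2) For feasible demand, including demand exactly at capacity, $g(t)$ tends to the high-voltage solution and every demand is met in the limit.*

*For a fixed placement of the loads, one $\kappa_0$ serves any compact set of recoverable instances $(Y,b,P_0,\theta,\tau,g_I(0))$.*

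*Proof.* We prove convergence for a more general start. Let $z\in\Omega$ be such that the input $g_F\equiv z$ drives $g_I$ to $h(z)$. If the demand is feasible, assume $z<x^*$. Let $x^0>0$ satisfy $\|x^0-z\|_\infty\le\kappa$. By Lemma 5, $z=0$ qualifies. The constants below do not depend on $k$, $\kappa$ or the schedule.

*Step 1: The invariant.* Choose $\bar N>\max_aN_a(z)$ so large that $N_a\ge\bar N$ implies $X_a\ge3Y_{aa}$. Apply Lemma 6(b) with $R$ bounding the set $\{x\geq0:N_a\le3\bar N\ \forall a\}$, and take $\alpha_0<\alpha(z)$. The set

$$K=\{x\in\Omega:\ N_a(x)\le3\bar N\ \ \forall a,\quad \alpha(x)\ge\alpha_0/3\}$$

is compact by Lemma 6(c). Choose $\varrho$ as above. For feasible demand, also require $z+\varrho\mathbf 1\le x^*$.

Let $s_k$ be the time at which the rest phase of round $k$ comes into force. Let $s_k'$ be the time at which its probe phase ceases to be in force. We prove by induction that

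$$x^k\in K,\qquad g_I(s_k+T_k/2)\le h(x^k+2\varrho\mathbf 1). \tag{17}$$

Under the input $z$, we have $g_I(t')<h(z+\varrho\mathbf 1)$ at some time $t'$. For small $\kappa$ the same holds under the input $x^0$, and $T_0/2\ge t'$. By Lemma 4(a),

$$g_I(T_0/2)\le h(z+\varrho\mathbf 1)\le h(x^0+2\varrho\mathbf 1).$$

For small $\kappa$ we also have $x^0\in\Omega$, $N_a(x^0)<\bar N$ and $\alpha(x^0)>\alpha_0$. This proves (17) for $k=0$.

*Step 2: The readings.* Assume (17) up to round $k$. On $[s_k,s_k')$ we have $g_F\le x^k$, so $g_I$ stays in the box in (17). By Lemma 4(c), at each reading and at time $s_k'$ the distance from $g_I$ to the current regular response is at most

$$Ce^{-cT_k/2}\le C\varepsilon_k^{c/(2\kappa)}\le C\varepsilon_k^2$$

for small $\kappa$. Hence $\hat v_i=v_i(x^k)+O(\varepsilon_k^2)$ and $\hat\lambda_i=\lambda_i(x^k)+O(\varepsilon_k^2)$. Similarly, $\tilde v_i=v_i(y^k)+O(\varepsilon_k^2)$.

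Proposition 1 and $\pi_i\ge0$ now give $\hat\pi_i=\pi_i(x^k)+O(\varepsilon_k)$. So (10) has the form (14) with $\|\eta^k\|\le C\varepsilon_k$. In particular, $\|x^{k+1}-x^k\|_\infty\le C\kappa\le\varrho$.

*Step 3: No collapse.* We have

$$x_i^{k+1}-x_i^k=\gamma_kx_i^kr_i+O(\gamma_k^2x_i^kr_i^2)+O(\gamma_k\varepsilon_k).$$

Expand $N_a$ and $\alpha$ at $x^k$. The second-order terms are at most $C\gamma_k^2\sum x_i^k|r_i|+C\gamma_k\varepsilon_k$, where the sum runs over $F_a$ for $N_a$ and over $F$ for $\alpha$.

If $N_a(x^k)\ge\bar N$, the first-order term in Lemma 6(a) absorbs this sum for small $\kappa$. If $\alpha(x^k)\le\alpha_0$, the term in Lemma 6(b) does the same. In the remaining cases we use only that the step is $O(\kappa)$. Thus

$$N_a(x^{k+1})\le\max\{2\bar N,\ N_a(x^k)+C\gamma_k\varepsilon_k\},$$

$$\alpha(x^{k+1})\ge\min\{\tfrac23\alpha_0,\ \alpha(x^k)-C\gamma_k\varepsilon_k\}.$$

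These bounds hold in all rounds so far, and $\sum\gamma_j\varepsilon_j\le\kappa$. Hence $x^{k+1}\in K$ for small $\kappa$.

By Step 2 and (4),

$$g_I(s_k')\le h(y^k)+C\varepsilon_k^2\mathbf 1\le h(x^k+\varrho\mathbf 1).$$

From $s_k'$ until $s_{k+1}+T_{k+1}/2$, the input is at most $x^k+\varrho\mathbf 1$. By Lemma 4(a), $g_I$ stays below $h(x^k+\varrho\mathbf 1)\le h(x^{k+1}+2\varrho\mathbf 1)$. This completes the induction.

*Step 4: The high-voltage branch.* Let the demand be feasible. Step 1 gives $g(T_0/2)\le g^*$. As long as $g_F\le x^*$, Lemma 4(a) keeps $g\le g^*$, so $\hat v_i\ge v_i(x^*)$. Put $s=x_i^k/x_i^*\le1$. Since $\hat\pi_i\ge0$ and $\gamma_k\le1$,

$$x_i^{k+1}/x_i^*\le se^{\gamma_k(1-s)}\le se^{1-s}\le1. \tag{18}$$

By induction, $x^k\le x^*$ for all $k$.

*Step 5: Convergence.* For $\kappa\le\gamma_K$, Lemma 8 gives $x^k\to x^*$. Put $\delta_k=\sup_{j\ge k}(\|x^j-x^*\|+\varepsilon_j)$. After time $s_k'$ the input stays within $C\delta_k$ of $x^*$, and $\|g_I(s_k')-h(x^*)\|\le C\delta_k$.

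Take $x^\pm=(x^*\pm C'\delta_k\mathbf 1)_+$. The partial derivatives of $h$ are positive and $x^*\neq0$. So for a large constant $C'$ and all large $k$, the box $[h(x^-),h(x^+)]$ contains $g_I(s_k')$. Lemma 4(a) then gives

$$\|g(t)-g^*\|\le C\delta_k\qquad(t\ge s_k'). \tag{19}$$

Thus $g(t)\to g^*$. In particular $g(t)$ is bounded, so the voltages are bounded away from zero.

*Step 6: Uniformity.* Let $z=0$, and let the instance vary over a compact set. The compactness arguments in Lemmas 4 and 6 apply equally to pairs consisting of an instance and a point $x$. So $\bar N$, $\alpha_0$, $\varrho$, $\gamma_K$ and the constants in Steps 2 and 3 can be chosen uniformly.

For feasible instances, $x_i^*\ge P_{0,i}/(v_i^{\rm oc})^2$, where $v^{\rm oc}$ is the voltage at $g=0$. Hence the extra condition on $\varrho$ is also uniform. Finally, the strict inequality at time $t'$ persists for nearby instances, so finitely many values of $t'$ suffice. ∎

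**Remark 2.** Probing may be stopped after any round. If the loads then hold $g_F=x^k$, Lemma 4 shows that the network settles exponentially at $(x^k,h(x^k))$.

**Theorem 3** (Rate of Convergence). *In Theorem 2, use the schedule (12). Assume either that the demand is feasible with $g^*\in M$, or that the network is overloaded with $\lambda_i(x^*)<\pi_i(x^*)$ whenever $x_i^*=0$. Then there are $C$ and $\rho<1$, depending on the instance, $\kappa$ and $x^0$, such that $\|g(t)-g^*\|\le C\rho^k$ after round $k$. With the common-clock timing, the error is $O(e^{-c\sqrt t})$.*

*Proof.* We claim that for $x$ near $x^*$, with $x\le x^*$ in the feasible case,

$$c\|x-x^*\|^2\le J(x)-J(x^*)\le CD(x). \tag{20}$$

Given this, (16) shows that $J(x^k)-J(x^*)$ decays geometrically. Then (19) and (20) give the result.

Under overload, $J$ is smooth and equals $\mathcal C$ near $x^*$. The first inequality follows from (13), since $x_i=p_i/v_i^2$. Let $L$ be the support of $x^*$. It follows that the Hessian of $J$ in the coordinates $L$ is positive definite at $x^*$. With $\zeta=\sum_{i\notin L}x_i$, we have

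$$J(x)-J(x^*)\le C(\|x_L-x_L^*\|^2+\zeta),\qquad \|\nabla_LJ\|\ge c\|x_L-x_L^*\|-C\zeta.$$

The strict inequalities assumed off $L$ give $D\ge c(\|\nabla_LJ\|^2+\zeta)$. Together these prove the second inequality.

In the feasible case, regard all loads as inflexible. Then $g^*$ is a regular response, so it extends to a smooth function $g(d)$ of the demand $d$ near $P_0$. Lemma 2(b) gives

$$(x,h(x))\ge g\big(\min\{P(x,h(x)),P_0\}\big)\ge g^*-C\|\lambda\|\mathbf 1.$$

With $x\le x^*$, this proves the first inequality. The map $g(d)$ also provides a smooth right inverse of $p$, so $\partial p/\partial x$ is invertible near $x^*$. Since $\nabla J=-(\partial p/\partial x)^T\lambda$ and $x^*>0$, we get $D\ge c\|\nabla J\|^2\ge cJ$. ∎

### C. What the Loads Must Know

In Theorem 2, the threshold $\kappa_0$ depends on the instance. We now show that this dependence comes from the inflexible loads and cannot be removed.

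**Theorem 4** (One Tuning Without Inflexible Loads). *Let $I=\emptyset$, and let every reading be taken while its phase is in force. Take $\gamma_k=\varepsilon_k=1/(k+1)$ and $0<x_i^0\le P_{0,i}/(v_i^{\rm oc})^2$. Then $g(t)\to g^*$ for every network and every demand.*

Each load can measure $v_i^{\rm oc}$ during one initial disconnection of all loads.

*Proof.* Here $\Omega$ is the whole orthant, and $\hat\lambda=\lambda(x^k)\leq\omega$. Suppose $X_a\ge3Y_{aa}$. For large $k$, the probe lowers the conductance at bus $a$ by an amount $d\ge\frac23\varepsilon_kS_a$.

By the Sherman–Morrison formula, this change alone multiplies $V_a$ by $1/(1-d(A^{-1})_{aa})$. Probes at other buses can only raise $V_a$ further. By (8), each $i\in F_a$ has

$$\hat\pi_i\ge\frac{2d}{\varepsilon_k(Y_{aa}+X_a)}\ge\frac{S_a}{X_a}.$$

Since $\sum_{F_a}x_i(\lambda_i-S_a/X_a)=0$, we obtain

$$N_a(x^{k+1})\le\sum_{F_a}\omega_ix_i^k\,e^{\gamma_k(\lambda_i-S_a/X_a)/\omega_i}\le(1+C\gamma_k^2)N_a(x^k).$$

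In any other round, $N_a$ grows by a factor of at most $e$. As $\sum\gamma_k^2<\infty$, the sequence $x^k$ is bounded.

Proposition 1 now gives (14) with $\eta^k=O(\varepsilon_k)$. For feasible demand we have $x^0\le x^*$, and (18) gives $x^k\le x^*$. Lemma 8 applies, and $y^k-x^k\to0$. ∎

By a *sampled law* we mean one that holds $g_F$ constant on successive intervals, finitely many in any bounded time. Each value and each interval length is a deterministic function of the past voltage history.

**Theorem 5** (No Universal Law With an Inflexible Load). *For every sampled law there is a recoverable instance, on a star with one flexible and one inflexible load, for which $g(t)$ does not tend to $g^*$.*

*Proof.* Let load 1 be flexible with a fixed demand. Let load 2 be inflexible with $P_{0,2}=\tau_2=g_2(0)=1$. For $s\ge1$ take $g_l=s$ and $E=(1+s)/s$, so that $v=(1+s)/(s+g_1+g_2)$. Then

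$$\dot g_2\ge\frac{(g_2-1)(g_2-s^2)}{(s+g_2)^2},$$

with equality exactly when $g_1=0$ (for $g_2>0$).

For $s>1$ the initial state equals $h(0)$, so it is recoverable by Lemma 4(b). While $g_1=0$ we have $v\equiv1$ for every $s$. If the law never leaves $g_1=0$, it does not reach $g^*$. Otherwise its first interval with $g_1>0$, and the value used there, are the same for all $s$.

For $s=1$, this input gives $g_2(t_1)>1$ at a time $t_1$ inside that interval. By continuity, $g_2(t_1)>s^2$ for all $s>1$ close to $1$. From then on $g_2\to\infty$ whatever the law does, and the voltage collapses. ∎

The time variation in (10) is also needed, in the following sense.

**Proposition 2** (No Exponentially Stable Model-Free Equilibrium). *Let $\dot\xi=f(\xi,v)$, $g_F=\phi(\xi)$ be a $C^1$ controller that does not depend on $(E,g_l)$. Suppose that on an overloaded star the closed loop has an equilibrium with $g=g^*$ and a Hurwitz Jacobian. Then on some overloaded stars arbitrarily close to it, the closed loop has an exponentially stable equilibrium that is not efficient.*

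*Proof.* By Lemma 7, this equilibrium has $\sum_ig_i=g_l$ and $v=E/2$. Take $g_l'\ne g_l$ close to $g_l$, and put $E'=E(g_l'+g_l)/(2g_l')$. The same conductances give the same voltage on the new star, so the same state is an equilibrium. By continuity, its Jacobian is still Hurwitz and the star is still overloaded. But $\sum_ig_i\ne g_l'$, so it is not efficient. ∎

## V. ILLUSTRATIONS

**Case 1 (Star).** Let $X$ and $H$ be the total flexible and inflexible conductances. Every load measures the same price, $\pi=2\sum_jx_j\lambda_j/(g_l+X-H)$. At an overloaded optimum with all flexible loads active, $\lambda_j=\pi$ for every $j$. This forces $X+H=g_l$, and curtailments proportional to $1/\theta_j$. These are the conductances that [1] computes from $E$, $g_l$ and the total demand.

**Case 2 (Unequal Prices).** Join a source of voltage $7$ to bus 1, and bus 1 to bus 2, by unit conductances. Place flexible loads with unit weights and demands $(9,5)$ at the two buses. At $x=(1/2,1/3)$,

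$$V=(4,3),\qquad p=(8,3),\qquad Z=\frac1{14}\begin{pmatrix}8&6\\6&15\end{pmatrix},\qquad\lambda=\pi=(1,2).$$

By Lemma 7, this is the efficient allocation. Its voltages lie on opposite sides of half the source voltage, so the condition $v=E/2$ of the star no longer identifies it.

**Case 3 (Collapse at a Normal Local Voltage).** Use the same layout with source voltage $1$ and line conductances $s$ and $1$. Put a flexible load at bus 1 and an inflexible load at bus 2. With flexible conductance $x$, bus 2 can receive at most $s^2/[4(s+x)(s+x+1)]$.

Choose the inflexible demand strictly between the values of this bound at $x=1$ and $x=0$. Holding $x=1$ then collapses bus 2, although $V_1\ge s/(s+2)$ at all times. For large $s$, no fixed undervoltage limit at the flexible load detects the danger. The price does: by Theorem 2, from a recoverable state a cautious run of (10) serves the inflexible load and gives the flexible load as much of its demand as the network allows.

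## VI. CONCLUSIONS

On resistive DC networks with constant demands, cautious local probing reaches the efficient allocation from every state from which a fully informed operator could reach it. It requires no model, messages or synchronized clocks. The remaining dependence on the instance is a bound on one tuning parameter, and Theorem 5 shows that some such bound is necessary.

Our threshold $\kappa_0$ comes from compactness and is not explicit. Expressing it through the reserve of the inflexible loads would be useful. Persistent measurement noise, demands that keep changing, and general AC networks are not covered here.
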